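# Sharp Recovery Thresholds and the Sine-Gaussian Law for Multi-Step QAOA in the Spiked Tensor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Basso and Mei determined the weak recovery threshold and the overlap distribution of the 1-step quantum approximate optimization algorithm (QAOA) on spiked $q$-tensors. We extend their theorem to every fixed depth $p$. The threshold is $\Theta(n^{(q-2+\varepsilon_p)/2})$, where $1/\varepsilon_p=\sum_{j<p}(q-1)^j$, even when the angles depend arbitrarily on $n$. At the threshold, the overlap follows a sine-Gaussian law on a typical individual instance. This proves their heuristic claim and two of their conjectures.

For $q\ge3$, the threshold formula remains sharp up to depth $\log_{q-1}\log n+O(1)$, where it reaches $\Theta(n^{(q-2)/2})$. Any further polynomial improvement requires polynomial depth. Our lower bounds hold for all quantum algorithms that access the tensor through rank-one phase queries. They rest on a reverse martingale in the Fourier space of the noise, which controls phases of unbounded size.

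## 1 Introduction

In the spiked tensor model of order $q\ge2$, the data are
$$\mathbf Y=\lambda_n n^{-q/2}\,u^{\otimes q}+n^{-1/2}\,W .\tag{1.1}$$
The signal $u$ is uniform on $\{\pm1\}^n$, and $W$ is an independent tensor of i.i.d. standard Gaussians. An estimator $\hat u$ with $\|\hat u\|_2\le\sqrt n$ has *overlap* $\mathcal R=\langle\hat u,u\rangle/n$. It achieves *weak recovery* if $\liminf_n\mathbb E\,\mathcal R^2>0$.

A large constant signal-to-noise ratio (SNR) $\lambda_n$ suffices information-theoretically [Che19]. Known polynomial-time methods need an SNR of order $n^{(q-2)/4}$ [MR14, HSS15].

Zhou, Basso and Mei [ZBM24] asked where the QAOA [FGG14] falls in this gap. Their main theorem concerns one step. It shows that no choice of angles works when $\lambda_n=o(n^{(q-1)/2})$, and it identifies the instance-averaged overlap distribution at the scale $n^{(q-1)/2}$. For $p$ steps, a heuristic calculation led them to the scale $n^{(q-2+\varepsilon_p)/2}$, where
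$$1/\varepsilon_p=1+(q-1)+\dots+(q-1)^{p-1}.\tag{1.2}$$
Among the problems they left open are:

1. proving the overlap law for $p>1$;
2. ruling out a better threshold from angles that depend strongly on $n$;
3. showing that the law holds for a typical instance, which was open even for $p=1$;
4. treating depths that grow with $n$, in particular beyond $\log n$.

**Our contribution.** Theorem 1 settles the first three problems for all fixed $p$ and $q$. Theorems 2 and 3 address the fourth. For $q\ge3$, we determine the order of the threshold at every depth up to $\log_{q-1}\log n+O(1)$. We also show that recovery at $\lambda_n=n^{(q-2)/2-\eta}$ requires depth $\Omega(n^{2\eta/3})$. The lower bounds allow arbitrary mixers, ancillas and post-processing.

## 2 Background and related work

### 2.1 Spiked tensor model and prior algorithms

**Tensor power iteration.** This method repeatedly replaces $\hat u$ by the normalized contraction $\mathbf Y[\hat u^{\otimes(q-1)}]$ [MR14]. Suppose $\lambda_n/n^{(q-2+\varepsilon_p)/2}\to\Lambda$. After $p$ steps from a random start, its overlap converges in law to
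$$\sin\arctan\big(\Lambda^{1/\varepsilon_p}G^{(q-1)^p}\big),\qquad G\sim\mathcal N(0,1).\tag{2.1}$$
This is [ZBM24, Proposition 3.9], which is derived from [WZ24].

**Classical query bounds.** Simchowitz, El Alaoui and Recht [SER18] bound the information that each matrix-vector query gains about a spike. Our lower bound has a similar round-by-round form. For $q=3$ and a spherical prior, Khoury [Kho26] shows that $\Theta(n^2/\lambda_n^4)$ classical contractions are necessary and sufficient when $C_0n^{1/4}\le\lambda_n=o(\sqrt{n/\log n})$. Both arguments condition on a transcript, which a quantum algorithm does not produce.

**Quantum algorithms and query bounds.** The speedups of [Has20, SOKB24] use spectral methods rather than the QAOA. Lower bounds for real matrix query problems appear in [Chi26, ACF+26]. The Fourier-rank method of [ACF+26] uses the fact that a query adds a rank-one frequency, and so do we. Viewing a purified random oracle in its Fourier basis is an idea of Zhandry [Zha19].

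### 2.2 Quantum approximate optimization algorithm

Let $X_i,Y_i,Z_i$ be the Pauli operators on qubit $i$, and let $B=\sum_iX_i$. Let $C$ be the diagonal operator with entries $C(z)=\langle\mathbf Y,z^{\otimes q}\rangle/n^{(q-2)/2}$, for $z\in\{\pm1\}^n$. Starting from the uniform superposition $|s\rangle$, the $p$-step QAOA prepares
$$|\gamma,\beta\rangle=e^{-i\beta_pB}e^{-i\gamma_pC}\cdots e^{-i\beta_1B}e^{-i\gamma_1C}|s\rangle$$
and measures it to obtain $\hat u$. We write $\langle\cdot\rangle_{\gamma,\beta}$ for the average over this measurement on a fixed instance, and $\mathbb E$ for the average over $(u,W)$. Angles may depend on $n$ and $\lambda_n$, but not on the instance.

**Related analysis of QAOA.** Infinite-size formulas for spin glasses without a signal were obtained in [FGGZ22, BFM+22, BGMZ22]. Boulebnane et al. [BKS+26] proved by a cavity argument that finitely many spins decouple in those models. Our Lemma C.1 carries such an argument over to circuits with a planted signal. Herman et al. [HOB+26] construct oracle objectives for which $p$ QAOA layers succeed and $p-1$ quantum queries fail. Theorems 1 and 3 give a separation between consecutive depths for weak recovery in (1.1).

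## 3 Main results

### 3.1 Weak recovery threshold and overlap distribution for $p$-step QAOA

The real coefficients $a_p(\gamma,\beta)$ and $b_p(\gamma,\beta)$ below are given by a finite recursion in Appendix C.1.

**Theorem 1 (Threshold and overlap distribution at fixed depth).** *Fix $q\ge2$ and $p\ge1$.*

*(a) If $\lambda_n/n^{(q-2+\varepsilon_p)/2}\to0$, then for all sequences $\gamma_n,\beta_n\in\mathbb R^p$,*
$$\mathbb E\langle\mathcal R^2\rangle_{\gamma_n,\beta_n}\to0 .$$

*(b) Suppose $(\gamma_n,\beta_n,\lambda_n/n^{(q-2+\varepsilon_p)/2})\to(\gamma,\beta,\Lambda)$. For every bounded continuous $g$,*
$$\langle g(\mathcal R)\rangle_{\gamma_n,\beta_n}\longrightarrow\mathbb E_{G\sim\mathcal N(0,1)}\,g\Big(a_p\sin\big(b_p\Lambda^{1/\varepsilon_p}G^{(q-1)^p}\big)\Big)\tag{3.1}$$
*in probability over the instance.*

*(c) In (b), if $\Lambda>0$ and $(\gamma,\beta)$ lies outside a Lebesgue-null subset of $\mathbb R^{2p}$, then $\lim_n\mathbb E\langle\mathcal R^2\rangle_{\gamma_n,\beta_n}>0$.*

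Part (a) is a case of Theorem 3. Parts (b) and (c) are proved in Appendix C.

**Remark 3.1 (Overlap distribution).** At $p=1$ we have $a_1=e^{-2q\gamma_1^2}\sin2\beta_1$ and $b_1=2q\gamma_1$, which recovers [ZBM24, Theorem 1]. Averaging (3.1) over instances proves their Claim 3.7. The limit in (3.1) is deterministic, so the randomness of $G$ comes entirely from the measurement.

**Remark 3.2 (Tensor unfolding).** By sign symmetry of the noise and the circuit, Theorem 1 also holds for any deterministic sequence of signals in $\{\pm1\}^n$. For even $q$, unfolding gives a spiked matrix of dimension $n^{q/2}$ with SNR $\lambda_n/n^{(q-2)/4}$. The threshold at which $p$-step QAOA correlates with $u^{\otimes q/2}$ is therefore $\Theta(n^{(q-2+q/p)/4})$, as predicted in [ZBM24, Remark 3.11].

### 3.2 Weak recovery threshold at growing depth

**Theorem 2 (Threshold at growing depth).** *Fix $q\ge3$.*

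*(a) Let $p=p_n\le\log_{q-1}\log n+O(1)$ and $\lambda_n/n^{(q-2+\varepsilon_p)/2}\to0$. Then $\mathbb E\langle\mathcal R^2\rangle_{\gamma_n,\beta_n}\to0$ for all sequences of angles.*

*(b) There are $\Lambda_0,n_0$, depending only on $q$, with the following property. For all $n\ge n_0$, all $p\ge1$ and all $\lambda_n\ge\Lambda_0n^{(q-2+\varepsilon_p)/2}$, some $\gamma,\beta\in\mathbb R^p$ satisfy $\mathbb E\langle\mathcal R^2\rangle_{\gamma,\beta}\ge1/20$.*

Part (a) is again a case of Theorem 3. Part (b) is proved in Appendix D.

**Remark 3.3 (Optimal depth).** The factor $n^{\varepsilon_p/2}$ is bounded exactly when $p\ge\log_{q-1}\log n-O(1)$. Hence the least depth at which an SNR of order $n^{(q-2)/2}$ suffices is $\log_{q-1}\log n$, up to an additive constant.

### 3.3 Lower bounds for general quantum query algorithms

A *$p$-query algorithm* acts on $\mathbb C^\Omega$, where $\Omega$ is a finite set of any size. It prepares $U_pO_p\cdots U_1O_1\psi_0$, measures a label $\omega\in\Omega$, and outputs $\hat u(\omega)$. The $U_t$ are unitaries, and
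$$O_t|\omega\rangle=\exp\big(-i\langle\sqrt n\,\mathbf Y,T_t(\omega)\rangle\big)|\omega\rangle .$$
Each $T_t(\omega)$ has the form $v_1\otimes\dots\otimes v_q$, with real vectors of arbitrary norm. None of $\psi_0,U_t,T_t,\hat u$ depends on the instance. Intermediate measurements can be deferred as usual. The QAOA is the case $T_t(z)=\gamma_tn^{-(q-1)/2}z^{\otimes q}$ and $U_t=e^{-i\beta_tB}$.

**Theorem 3 (Query lower bounds).** *Let $\mathcal R$ be the overlap of a $p$-query algorithm, and let $\mathbb E$ include the measurement.*

*(a) Under the hypotheses on $(q,p,\lambda_n)$ of Theorem 1(a) or Theorem 2(a), $\mathbb E\,\mathcal R^2\to0$.*

*(b) For every $q\ge2$ there is a constant $c_q$ such that, for all $n,p,\lambda_n$,*
$$(\mathbb E\,\mathcal R^2)^{1/2}\le n^{-1/2}+c_q\,p^{3/2}\lambda_n/n^{(q-2)/2}.$$

The proof is in Appendix B.

**Remark 3.4 (Polynomial depth).** By (b), no depth $n^{o(1)}$ improves the exponent $(q-2)/2$. Without unfolding, the QAOA needs depth $\Omega(n^{(q-2)/6})$ to work at $\lambda_n=O(n^{(q-2)/4})$.

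**Comparison with classical tensor power iteration.** By (2.1) and Theorem 3(a), for fixed $p$, no $p$-query quantum algorithm improves on the SNR of $p$-step power iteration by an unbounded factor.

## 4 Sketch of technical contributions

**Proof sketch for the lower bounds.** Put $\kappa=\lambda_n/n^{(q-2)/2}$, and regard the state as a function of $u$. If its degree in $u$ is at most $d^2$, its overlap is $O(d/\sqrt n)$. Noise and mixers preserve the degree. A signal phase with a bounded angle changes $d$ to roughly $d+\kappa d^{q-1}$, and iterating this map produces (1.2).

The difficulty is that large angles can raise the degree without limit. We purify $W$ and pass to its Fourier variable $K$, which each query translates by a rank-one tensor. The successive laws of $K$ can be joined into a classical Markov chain. Using $\mathbb E[K_0\mid K_t]$, we remove the part of the signal phase that can be predicted from $K_t$. This changes no measurement probability. The remaining phases are reverse martingale increments, and we bound them independently of the angles.

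**Emergence of the sine-Gaussian law.** The signal part of a layer rotates the spins through an angle proportional to the $(q-1)$-th power of the current overlap. The new overlap is, to leading order, the sine of this angle times the transverse magnetization times $\sin2\beta_t$. The magnetization concentrates. Each overlap is therefore asymptotically a deterministic function of the previous one, and $G$ is the rescaled overlap in $|s\rangle$. At growing depth, we use summable angles to keep the magnetization above $1/2$.

## 5 Discussion

At every fixed depth, the QAOA attains the optimal order of SNR among quantum algorithms with the same number of rank-one queries. Several questions remain. We do not claim that the exponent $3/2$ in Theorem 3(b) is sharp, and we do not know whether polynomial-depth QAOA reaches $n^{(q-2)/4}$ without unfolding. Theorem 2 leaves out $q=2$. Finally, instance-dependent angles are covered only when they are found by queries that are counted in $p$.

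## A Degree and rotation estimates

Throughout, $r=q-1$ and $\kappa=\lambda_n/n^{(q-2)/2}$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $q$ unless stated otherwise. An error term in a vector identity is measured in norm.

### A.1 Degree in the signal

Consider square-integrable functions $\Psi(u,\omega)$, where $u$ is uniform on $\{\pm1\}^n$ and $\omega$ ranges over a $\sigma$-finite measure space. Let $\Pi_d$ project onto Fourier–Walsh degree at most $d^2$ in $u$. It commutes with every operator that acts only on $\omega$ and does not depend on $u$.

**Lemma A.1.** *Let $f(u,\omega)$ be real, of degree at most $k$ in $u$, where $1\le k\le q$. Suppose $\mathbb E_uf(u,\omega)^2\le b^2$ for every $\omega$. If $\Psi=\Pi_d\Psi$ with $d\ge1$, then for every $d'>0$,*
$$\|f\Psi\|\lesssim bd^k\|\Psi\|,\qquad\|(1-\Pi_{d'})e^{-if}\Psi\|\lesssim\frac{d+bd^{k-1}}{d'}\|\Psi\|.$$

*Proof.* It suffices to treat one $\omega$. Hypercontractivity [OD14, Theorem 9.21] states that $\|h\|_m\le(m-1)^{\deg(h)/2}\|h\|_2$ for $m\ge2$. It extends to vector-valued $h$ by the triangle inequality in $L^{m/2}$. Put $D=d^2$. Hölder's inequality with exponents $2D+2$ and $2+2/D$ gives
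$$\big\||h|\Psi\big\|_2\le(2D+1)^{\deg(h)/2}(1+2/D)^{D/2}\|h\|_2\|\Psi\|_2\le e(\sqrt3d)^{\deg h}\|h\|_2\|\Psi\|_2 .$$
Taking $h=f$ proves the first bound.

For the second, let $\partial_i\Psi(u)=(\Psi(u)-\Psi(u^{\oplus i}))/2$, where $u^{\oplus i}$ has coordinate $i$ flipped. Define
$$\mathcal E(\Psi)=\sum_i\|\partial_i\Psi\|_2^2=\sum_S|S||\hat\Psi(S)|^2 .$$
Pointwise, $|\partial_i(e^{-if}\Psi)|\le|\partial_i\Psi|+|\partial_if||\Psi|$. The vector $h=(u_i\partial_if)_i$ has degree at most $k-1$, and $\|h\|_2^2\le kb^2$. Hence $\mathcal E(e^{-if}\Psi)^{1/2}\lesssim(d+bd^{k-1})\|\Psi\|_2$. Markov's inequality for the degree finishes the proof. ∎

### A.2 Collective spin operators

We view QAOA states as elements of $L^2(u,W;\mathbb C^{2^n})$, and set
$$M=n^{-1/2}\sum_iu_iZ_i,\qquad P=n^{-1/2}\sum_iu_iY_i,\qquad\bar X=B/n .$$
The overlap is the observable $\mathcal R=M/\sqrt n$. The cost is $C=\kappa M^q+C_W$, where $C_W(z)=n^{-(q-1)/2}\langle W,z^{\otimes q}\rangle$. The mixer satisfies
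$$e^{i\beta B}Me^{-i\beta B}=M\cos2\beta+P\sin2\beta .\tag{A.1}$$
Write $V_\gamma=e^{-i\gamma\kappa M^q}$. Applying Lemma A.1 in the $Z$ or $Y$ eigenbasis gives, for $d\ge1$,
$$\|M\Pi_d\|,\ \|P\Pi_d\|\lesssim d,\qquad\|(1-\Pi_{d'})V_\gamma\Pi_d\|\lesssim(d+|\gamma|\kappa d^r)/d' .\tag{A.2}$$

**Lemma A.2.** *For Lipschitz $h:\mathbb R\to\mathbb C$,*
$$\|[P,h(M)]\|,\ \ \sqrt n\,\|[\bar X,h(M)]\|\le4\operatorname{Lip}(h).\tag{A.3}$$
*For $\theta(m)=2q\gamma\kappa m^r/\sqrt n$ and $L\ge1$,*
$$\Big\|\Big(V_\gamma^\dagger PV_\gamma-\sqrt n\,\bar X\sin\theta(M)-P\cos\theta(M)\Big)\mathbf 1_{|M|\le L}\Big\|\lesssim\frac{|\gamma|\kappa L^{r-1}}{\sqrt n}.\tag{A.4}$$

*Proof.* The operators $J_\pm=\sqrt n\bar X\pm iP$ have norm at most $2\sqrt n$ and satisfy $h(M)J_\pm=J_\pm h(M\pm2/\sqrt n)$. This gives (A.3). It also gives
$$V_\gamma^\dagger J_\pm V_\gamma=J_\pm\exp\big(i\gamma\kappa[(M\pm2/\sqrt n)^q-M^q]\big).$$
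On $|M|\le L$, the exponential equals $e^{\pm i\theta(M)}+O(|\gamma|\kappa L^{r-1}/n)$. Now use $P=(J_+-J_-)/2i$. ∎

We also need the following form of the Davis–Kahan bound [DK70].

**Lemma A.3.** *For bounded $U$ and $\rho'<\rho$,*
$$\|\mathbf 1_{\bar X\le\rho'}\,U\,\mathbf 1_{\bar X\ge\rho}\|\le\|[\bar X,U]\|/(\rho-\rho').$$

*Proof.* The operator on the left equals $-\int_0^\infty\mathbf 1_{\bar X\le\rho'}\,e^{y\bar X}[\bar X,U]e^{-y\bar X}\,\mathbf 1_{\bar X\ge\rho}\,dy$. ∎

## B Proof of Theorem 3

The rank of a tensor is the least number of real product tensors that sum to it. Define the Hilbertian seminorm $\|R\|_*^2=\mathbb E_u\langle R,u^{\otimes q}\rangle^2$. The following lemma is proved in Section B.4.

**Lemma B.1.** *Let $K_0,\dots,K_p$ be a Markov chain of tensors. Suppose $K_0$ has the law of $W/2$, and each $K_t-K_{t-1}$ has rank at most one almost surely. Let $F_t(K)=\mathbb E[K_0\mid K_t=K]$. Then for $t\le p$,*
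$$\sum_{j=1}^t\mathbb E\|F_j(K_j)-F_{j-1}(K_{j-1})\|_*^2\lesssim nt^2 .$$

### B.1 Removing the large phases

Write $\sqrt n\,\mathbf Y=W+S_u$, where $S_u=\kappa n^{-1/2}u^{\otimes q}$. Take the state of the algorithm after $U_t$ and multiply it by the square root of the density of $W$. Then apply the unitary Fourier transform in $W$, with kernel proportional to $e^{i\langle K,W\rangle}$. Call the resulting unit vector $\Psi_t(u,K,\omega)$.

The vector $\Psi_0$ does not depend on $u$, and under $|\Psi_0|^2$ the variable $K$ has the law of $W/2$. The evolution is
$$\Psi_t=U_t\,\tau_t\,e^{-i\langle S_u,T_t(\omega)\rangle}\Psi_{t-1},\qquad(\tau_t\Psi)(u,K,\omega)=\Psi(u,K-T_t(\omega),\omega).$$
By Plancherel, $\mathbb E\,\mathcal R^2=\|\mathcal R\Psi_p\|^2$, where $\mathcal R$ acts as multiplication by $\langle\hat u(\omega),u\rangle/n$.

Let $\pi_t$ be the law of $(K,\omega)$ with density $\mathbb E_u|\Psi_{t-1}|^2$. The unitary $U_t$ acts only on $\omega$, so it preserves the marginal of $K$. Thus $K+T_t(\omega)$ under $\pi_t$ has the same law as $K$ under $\pi_{t+1}$. Since these marginals match, there is a Markov chain in which $(K_{t-1},K_t)$ is distributed as $(K,K+T_t(\omega))$ under $\pi_t$. This chain satisfies the hypotheses of Lemma B.1.

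Choose everywhere-defined Borel versions of the $F_t$, with $F_0(K)=K$, and put
$$\tilde\Psi_t=e^{i\langle S_u,K-F_t(K)\rangle}\Psi_t .$$
This phase commutes with the $U_j$ and with $\mathcal R$, and it leaves $|\Psi_t|$ unchanged. Substituting into the evolution gives $\tilde\Psi_0=\Psi_0$ and
$$\tilde\Psi_t=U_t\tau_te^{-i\Theta_t}\tilde\Psi_{t-1},\qquad\Theta_t=\big\langle S_u,\ F_t(K+T_t(\omega))-F_{t-1}(K)\big\rangle .\tag{B.1}$$
Each $\Theta_t$ has degree at most $q$ in $u$. Let $\nu_t(K,\omega)=(\mathbb E_u\Theta_t^2)^{1/2}$, with $u$ uniform. Lemma B.1 gives
$$\sum_{j\le t}\mathbb E_{\pi_j}\nu_j^2\lesssim\kappa^2t^2 .\tag{B.2}$$

### B.2 Proof of Theorem 3(a)

Fix $\delta\in(0,1)$ and any positive $\bar\kappa\ge\kappa$. Define
$$\delta_t=\delta/t^2,\qquad c_t=t/\delta_t^2,\qquad d_0=1,\qquad d_t=c_t\max(d_{t-1},\bar\kappa d_{t-1}^r).$$
Let $\chi_t(K,\omega)$ be the indicator of $\nu_t\le\bar\kappa t/\delta_t$. By (B.2) and Markov's inequality, $\|(1-\chi_t)\tilde\Psi_{t-1}\|\lesssim\delta_t$.

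Apply Lemma A.1 to the function $\chi_t\Theta_t$ and the vector $\chi_t\Pi_{d_{t-1}}\tilde\Psi_{t-1}$. Since $U_t\tau_t$ does not depend on $u$, (B.1) yields
$$\|(1-\Pi_{d_t})\tilde\Psi_t\|\le\|(1-\Pi_{d_{t-1}})\tilde\Psi_{t-1}\|+O(\delta_t).$$
Sum over $t$ and apply the first bound of Lemma A.1 to $\mathcal R$. This gives
$$(\mathbb E\,\mathcal R^2)^{1/2}\lesssim\delta+d_p/\sqrt n .$$
It remains to choose $\bar\kappa$ so that $d_p=o(\sqrt n)$ for each fixed $\delta$. By passing to subsequences, we may assume that $p$ is constant or tends to infinity.

*Constant $p$.* Take $\bar\kappa=\max(1,\kappa)=o(n^{\varepsilon_p/2})$. Then $d_p=O_{\delta,p}(\bar\kappa^{1/\varepsilon_p})=o(\sqrt n)$.

*Diverging $p$.* Here $r\ge2$ and $r^p\le A\log n$ for some constant $A$. Let $z_t=n^{r^t/(2(r^p-1))}$. Then
$$z_t=z_{t-1}^r,\qquad z_0\ge\zeta:=e^{1/(2A)}>1,\qquad z_0^{r-1}=n^{\varepsilon_p/2},\qquad z_p/z_0=\sqrt n .$$
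For any constant $w_0>0$, the choice $\bar\kappa=(w_0z_0)^{r-1}$ is admissible for large $n$. The numbers $w_t=w_0z_0d_t/z_t$ satisfy
$$w_t=c_tw_{t-1}\max(z_{t-1}^{-1},w_{t-1})^{r-1}.$$
Choose $t_0$ such that $c_t\max(\zeta^{-r^{t-1}},2^{1-t})\le1/2$ for all $t>t_0$. Since $z_t\ge1$, we can then choose $w_0$, independently of $n$, so small that $w_{t_0}\le2^{-t_0}$. By induction, $w_t\le2^{-t}$ for $t\ge t_0$. Hence $d_p/\sqrt n=w_p/w_0\to0$. ∎

### B.3 Proof of Theorem 3(b)

Identity (B.1) holds for any Borel maps $F_t$ with $F_0(K)=K$. This time, construct $\pi_t$ and $F_t$ from the states $\Psi^0_t=U_t\tau_t\Psi^0_{t-1}$, $\Psi_0^0=\Psi_0$, of the same algorithm run without a signal. Then (B.2) holds for these laws.

The states $\Psi^0_t$ do not depend on $u$. Telescoping as in the hybrid argument of [BBBV97], and then using Cauchy–Schwarz, gives
$$\|\tilde\Psi_p-\Psi_p^0\|\le\sum_{t\le p}\|\Theta_t\Psi^0_{t-1}\|=\sum_{t\le p}(\mathbb E_{\pi_t}\nu_t^2)^{1/2}\lesssim\kappa p^{3/2}.$$
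The claim follows because $|\mathcal R|\le1$ and $\|\mathcal R\Psi_p^0\|\le n^{-1/2}$. ∎

### B.4 Proof of Lemma B.1

We first prove two estimates:
$$\|R\|_*^2\lesssim k\|R\|_F^2\quad\text{if }\operatorname{rank}R\le k,\tag{B.3}$$
$$\mathbb E\,N_k(W)^2\lesssim nk,\qquad N_k(K):=\sup\{\langle K,R\rangle:\operatorname{rank}R\le k,\ \|R\|_F=1\}.\tag{B.4}$$

*Proof of (B.3).* Expand $\mathbb E\,u_{i_1}\cdots u_{i_{2q}}$ in cumulants. This writes $\|R\|_*^2$ as a linear combination with coefficients depending only on $q$. There is one term for each partition of the $2q$ positions into even blocks. That term is the sum of $R_{i_1\dots i_q}R_{i_{q+1}\dots i_{2q}}$ over indices that are constant on each block.

Write the term as $\sum_jR'(j)R''(j)$, where $j$ lists the values on blocks meeting both copies of $R$. Here $R'(j)$ is a sum over the blocks inside the first copy, within the slice $R_j$ fixed by $j$.

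Split each such block into two nonempty parts. Flatten $R_j$, using the first parts as rows and the second parts as columns. The resulting matrix has rank at most $k$, and $R'(j)$ is the trace of a square submatrix. Hence $R'(j)^2\le k\|R_j\|_F^2$. This also holds when there are no internal blocks, because $R'(j)$ is then a single entry.

The slices are disjoint, so $\sum_jR'(j)^2\le k\|R\|_F^2$. The same holds for $R''$, and Cauchy–Schwarz gives (B.3).

*Proof of (B.4).* Tensors of rank at most $k$ form the image of a degree-$q$ polynomial map in $v=qnk$ variables. By Warren's bound (see [GJ95]), $m\ge v$ polynomials of degree at most $q$ in $v$ variables take at most $(8eqm/v)^v$ sign vectors. The halfspaces $\{K:\langle K,R\rangle>0\}$ with $\operatorname{rank}R\le k$ therefore have VC dimension $V\lesssim nk$.

By [Hau95], under any probability measure, an $\epsilon$-separated family in a class of VC dimension $V$ has at most $e(V+1)(2e/\epsilon)^V$ members. For unit $R,R'$, the symmetric difference of their halfspaces has Gaussian measure $\angle(R,R')/\pi\ge\|R-R'\|_F/\pi$.

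The index set in (B.4) thus has metric entropy $O(nk\log(20/\epsilon))$ at scale $\epsilon\le2$. Dudley's entropy integral gives $\mathbb EN_k(W)\lesssim\sqrt{nk}$. Since $N_k$ is 1-Lipschitz, $N_k(W)$ has variance at most one, and (B.4) follows.

*Proof of the lemma.* By the Markov property, $F_j(K_j)=\mathbb E[K_0\mid K_j,\dots,K_p]$. This is a reverse martingale, so its increments are orthogonal. The sum in the lemma therefore equals
$$\mathbb E\|K_0-F_t(K_t)\|_*^2=\tfrac12\,\mathbb E\|K_0-K_0'\|_*^2,$$
where $K_0'$ is a conditionally independent copy of $K_0$ given $K_t$.

Both copies differ from $K_t$ by rank at most $t$, so $R=K_0-K_0'$ has rank at most $2t$. From $\|R\|_F^2=\langle K_0,R\rangle-\langle K_0',R\rangle$ we get $\|R\|_F\le N_{2t}(K_0)+N_{2t}(K_0')$. Now (B.4) gives $\mathbb E\|R\|_F^2\lesssim nt$, and (B.3) gives $\mathbb E\|R\|_*^2\lesssim nt^2$. ∎

## C Proof of Theorem 1(b) and (c)

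### C.1 A formula for $a_p$ and $b_p$

Let $I_t=\{\pm1,\dots,\pm t\}$ and $\gamma_{-j}=-\gamma_j$. For a one-spin path $\sigma=(\sigma^j)_{j\in I_t}\in\{\pm1\}^{I_t}$, set
$$w_t(\sigma)=\frac12\prod_{j=1}^{t-1}\langle\sigma^{j+1}|e^{-i\beta_jX}|\sigma^j\rangle\langle\sigma^{-j}|e^{i\beta_jX}|\sigma^{-j-1}\rangle .$$
Call $\sigma$ *closed* if $\sigma^t=\sigma^{-t}$. Starting from $\Phi_0=0$, define for $j,l\in I_t$
$$H^{(t)}_{jl}=\sum_{\sigma\text{ closed}}\sigma^j\sigma^lw_t(\sigma)e^{-\Phi_{t-1}(\sigma)},\qquad\Phi_t(\sigma)=\frac q2\sum_{j,l\in I_t}\gamma_j\gamma_l\big(H^{(t)}_{jl}\big)^r\sigma^j\sigma^l .$$
This is the spin-glass iteration of [BFM+22, BKS+26]. With $a_0=b_0=1$, put
$$x_t=\sum_{\sigma:\,\sigma^t=-\sigma^{-t}}w_t(\sigma)e^{-\Phi_t(\sigma)},\qquad a_t=x_t\sin2\beta_t,\qquad b_t=2q\gamma_t(a_{t-1}b_{t-1})^r .\tag{C.1}$$
The recursion for $b_t$ is the one predicted in [ZBM24].

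### C.2 Reduction to two lemmas

The case $\Lambda=0$ follows from part (a), so assume $\Lambda>0$. In this appendix, constants may also depend on $p$, $\Lambda$, the limiting angles, and any fixed cutoffs or numbers of sites. We suppress the subscript $n$ on the angles.

Let $L_0=1$ and $L_t=\kappa L_{t-1}^r$. Since $\kappa\to\infty$,
$$L_{t-1}=o(L_t),\qquad L_p/\sqrt n\to\ell:=\Lambda^{1/\varepsilon_p}.$$
Write $U_t=e^{-i\beta_tB}e^{-i\gamma_tC}$, and define
$$\psi_0=|s\rangle,\qquad\psi_t=U_t\psi_{t-1},\qquad\phi_t=e^{-i\gamma_tC_W}\psi_{t-1}.$$

A bounded sequence of vectors $\Psi$ has *order* $L=L(n)\ge1$ if $\lim_{A\to\infty}\limsup_n\|(1-\Pi_{AL})\Psi\|=0$. By (A.2), this implies
$$\lim_{A\to\infty}\limsup_n\|\mathbf 1_{|M|>AL}\Psi\|=0 .\tag{C.2}$$
Order is preserved by contractions that do not depend on $u$, and by multiplication by a coordinate $u_i$. By (A.2), $V_{\gamma_t}$ sends order $L_{t-1}$ to order $L_t$. In particular, $\phi_t$ has order $L_{t-1}$.

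**Lemma C.1.** *For $t\le p$, the number $x_t$ is real and $\|(\bar X-x_t)\phi_t\|\to0$.*

**Lemma C.2.** *Let $f_t(\xi)=2q\gamma_ta_t\xi^r$ for $t<p$, and let $f_p(\xi)=\ell^{-1}a_p\sin(2q\gamma_p\ell\xi^r)$. For $t\le p$ and bounded continuous $g$,*
$$\big\|g(M/L_t)\psi_t-U_t\,(g\circ f_t)(M/L_{t-1})\psi_{t-1}\big\|\to0 .$$

These are proved in Sections C.3 and C.4. We first deduce the theorem.

By (C.1),
$$F(\xi):=\ell\,(f_p\circ\dots\circ f_1)(\xi)=a_p\sin(b_p\ell\xi^{r^p}).$$
Also $\|g(\mathcal R)-g(\ell M/L_p)\|\to0$, by uniform continuity on bounded intervals. Applying Lemma C.2 $p$ times gives
$$\|g(\mathcal R)\psi_p-U_p\cdots U_1\,g(F(M))|s\rangle\|\to0 .$$
For each instance, take the inner product with $\psi_p$ in $\mathbb C^{2^n}$. We obtain
$$\langle g(\mathcal R)\rangle_{\gamma,\beta}-\langle s|g(F(M))|s\rangle\to0\quad\text{in }L^2(u,W).$$
In the state $|s\rangle$, the observable $M$ is a normalized sum of independent uniform signs, whatever the instance. The central limit theorem proves (b).

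For (c), the limiting second moment is positive when $a_pb_p\ne0$, that is, when $\prod_t\gamma_tx_t\sin2\beta_t\ne0$. Each $x_t$ is analytic in the angles. By Lemma C.1 it equals $1$ at $\gamma=0$. The product is thus a nonzero analytic function, so its zero set is null. ∎

### C.3 Proof of Lemma C.1

We use a cavity induction, as [BKS+26] does in the absence of a signal. For the induction we allow the circuit to have $n-k_0$ qubits, for any fixed $k_0$, while keeping $n$ in all normalizations. We also allow layer $j$ to have signal coefficient $\kappa_j=\kappa_{-j}\in\{0,\kappa\}$, with $\kappa_p=0$. The statements about order remain valid for these circuits.

Expand the ket and the bra in the computational basis, up to and including the $t$-th phase. Use the variables $\sigma_i^j=u_iz_i^j$, with $j>0$ for the ket and $j<0$ for the bra. Since $\operatorname{Cov}(C_W(z),C_W(z'))=n(\langle z,z'\rangle/n)^q$, the averaged weight of a path is
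$$\mathcal W_t(\sigma)=\prod_iw_t(\sigma_i)\,\exp\Big(-i\sum_{j\in I_t}\gamma_j\kappa_jM_j^q-\frac n2\sum_{j,l\in I_t}\gamma_j\gamma_lQ_{jl}^q\Big).$$
Here $M_j=n^{-1/2}\sum_i\sigma_i^j$ and $Q_{jl}=n^{-1}\sum_i\sigma_i^j\sigma_i^l$. We prove by induction on $t$ that, for fixed $k$ and fixed functions $h_i$,
$$\sum_{\sigma:\ \sigma_i\text{ closed for }i>k}\mathcal W_t(\sigma)\prod_{i\le k}h_i(\sigma_i)\longrightarrow\prod_{i\le k}\sum_{\sigma_i}h_i(\sigma_i)w_t(\sigma_i)e^{-\Phi_t(\sigma_i)}.\tag{C.3}$$
Write $[h]_t=\sum\mathcal W_t(\sigma)h(\sigma)$ for the sum over paths that are closed at every site.

*Step 1: closed paths.* On these paths, the terms with an index $\pm t$ cancel in the exponent. For $t>1$, sum over $\sigma^t=\sigma^{-t}$. At a site without an inserted function, unitarity of the mixer closes the path at time $t-1$. So (C.3) at time $t-1$, together with multilinearity in the $h_i$, gives
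$$\Big[\prod_{i\le k}h_i(\sigma_i)\Big]_t\longrightarrow\prod_{i\le k}\sum_{\sigma_i\text{ closed}}h_i(\sigma_i)w_t(\sigma_i)e^{-\Phi_{t-1}(\sigma_i)}.\tag{C.4}$$
For $t=1$ this is an identity, which starts the induction.

*Step 2: insertions.* Suppose $h=\prod_{j\in I_t}g_j(\sigma^j)$ with $|g_j|\le1$. Then $[h]_t$ is the inner product of two vectors of norm at most one. The first is obtained by running $t-1$ layers, with the diagonal operator $g_j$ inserted before layer $j$ and $g_t$ inserted at the end. The second uses $\overline{g_{-j}}$ instead. Hence $|[h]_t|\le1$.

For fixed reals $y_j$, define
$$D=\prod_{j\in I_t}D_j,\qquad D_j=\exp\big(-i\gamma_j\kappa_j[(M_j+y_j/\sqrt n)^q-M_j^q]\big).$$
We claim that $[hD]_t-[h]_t\to0$ for every fixed monomial $h$ in the spins.

To see this, remove the factors $D_{\pm j}$ from the two vectors in increasing order of $j$. The vector on which $D_{\pm j}$ acts has order $L_{j-1}$, because $h$ inserts only boundedly many operators $u_iZ_i$. For $j<p$, on $|M|\le AL_{j-1}$,
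$$|D_{\pm j}-1|=O_A(\kappa L_{j-1}^r/\sqrt n)=O_A(L_j/\sqrt n)\to0 .$$
Also $D_{\pm p}=1$. The claim follows from (C.2).

Now expand a monomial $\mathfrak m(Q)$ in the $Q_{jl}$ as a normalized sum over tuples of sites. Each term obeys the bound above, and tuples with a repeated site contribute $O(1/n)$. By exchangeability of the sites and (C.4),
$$|[\mathfrak m(Q)D]_t|\le1,\qquad[\mathfrak m(Q)D]_t\to\mathfrak m(H^{(t)}).\tag{C.5}$$

*Step 3: removing $k$ sites.* Fix $\sigma_1,\dots,\sigma_k$ in (C.3), and put $y_j=\sum_{i\le k}\sigma_i^j$ and $y_{jl}=\sum_{i\le k}\sigma_i^j\sigma_i^l$. The sum over the other sites equals $\prod_{i\le k}h_i(\sigma_i)w_t(\sigma_i)$ times
$$\Big[D\exp\Big(-\frac n2\sum_{j,l}\gamma_j\gamma_l\big\{(Q_{jl}+y_{jl}/n)^q-Q_{jl}^q\big\}\Big)\Big]_t .$$
The bracket, $M_j$ and $Q_{jl}$ now refer to the system without these $k$ sites.

The exponent is a polynomial in $Q$ of bounded degree. Its coefficients converge to those of $-\frac q2\sum_{j,l}\gamma_j\gamma_ly_{jl}Q_{jl}^r$. The Taylor coefficients of its exponential therefore converge and are dominated by a summable family. By (C.5) and dominated convergence, the bracket tends to $\prod_{i\le k}e^{-\Phi_t(\sigma_i)}$. This proves (C.3).

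Finally, take $\kappa_j=\kappa$ for $j<t$ and $\kappa_j=0$ for $j\ge t$. Let $h_i$ be the indicator of $\sigma_i^t=-\sigma_i^{-t}$. Then (C.3) gives $\langle\phi_t,X_1\phi_t\rangle\to x_t$ and $\langle\phi_t,X_1X_2\phi_t\rangle\to x_t^2$. Thus $x_t$ is real, and exchangeability gives $\|(\bar X-x_t)\phi_t\|^2\to0$. ∎

### C.4 Proof of Lemma C.2

Let $S=e^{-i\beta_tB}V_{\gamma_t}$, $\tilde M=S^\dagger MS/L_t$ and $\xi=M/L_{t-1}$. Since $C_W$ commutes with $M$, the lemma is equivalent to
$$\|(g(\tilde M)-g(f_t(\xi)))\phi_t\|\to0 .\tag{C.6}$$
Put $\phi'=\Pi_d\phi_t$ with $d=\sqrt{L_{t-1}L_t}$. Then $\|\phi'-\phi_t\|\to0$ and $\|P\phi'\|=o(L_t)$. We first show that
$$\|(\tilde M-f_t(\xi))h(\xi)\phi'\|\to0,\tag{C.7}$$
uniformly over functions $h$ with a fixed Lipschitz bound and support in a fixed compact interval.

Expand $\tilde M$ using (A.1) and (A.4), with $\theta=2q\gamma_t(L_t/\sqrt n)\xi^r$. Three contributions vanish:

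- The term containing $M$ is $O(L_{t-1}/L_t)$.
- The error in (A.4), divided by $L_t$, is $O(n^{-1/2})$.
- By (A.3), the term containing $P$ is $O((\|P\phi'\|+1)/L_t)$.

What remains is $\sin(2\beta_t)\bar Xk_n(\xi)\phi'$, where $k_n=(\sqrt n/L_t)\,h\sin\theta$. The functions $k_n$ are uniformly bounded and uniformly Lipschitz. By (A.3) and Lemma C.1, we may replace $\bar X$ by $x_t$. Moreover $x_t\sin(2\beta_t)k_n\to f_th$ uniformly, because $L_t/\sqrt n$ tends to $0$ for $t<p$ and to $\ell$ for $t=p$. This proves (C.7).

For a smooth compactly supported cutoff $\chi$ and real $y$, Duhamel's formula gives
$$(e^{iy\tilde M}-e^{iyf_t(\xi)})\chi(\xi)\phi'=i\int_0^ye^{i(y-v)\tilde M}(\tilde M-f_t(\xi))e^{ivf_t(\xi)}\chi(\xi)\phi'\,dv .$$
The right side tends to zero by (C.7). Removing the cutoff with (C.2) proves (C.6) for $g(m)=e^{iym}$.

Fourier inversion and dominated convergence extend (C.6) to Schwartz functions. Uniform approximation extends it to compactly supported continuous functions. For a general $g$, we then know (C.6) for both $g\chi$ and $1-\chi$. By (C.2), $\limsup_n\|(1-\chi)(f_t(\xi))\phi_t\|$ tends to zero as the cutoff widens. Hence (C.6) holds for $g$. ∎

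## D Proof of Theorem 2(b)

Here $r\ge2$. We take $\delta>0$ small depending on $q$, and then $\Lambda_0$ and $n_0$ large. Implied constants do not depend on $\delta$, $t$ or $p$. We keep the notation $\psi_t,\phi_t$ of Section C.2.

### D.1 Choice of angles

Set
$$\delta_t=\delta/t^2,\qquad c_t=\delta_t^{-(r+3)},\qquad\sigma_0=1/\delta,\qquad\sigma_t=c_t\sigma_{t-1}^r .$$
Since $\sum_tr^{-t}\log c_t<\infty$, there is $A=A(\delta,q)>1$ with $\sigma_t\le A^{r^t}$ for all $t$.

We may assume $n^{\varepsilon_p/2}\ge A^{10r}$. Otherwise, use the largest $p'<p$ with this property, which exists for large $n$, and set the later angles to zero. Since $\varepsilon_{p'}\le(r+1)\varepsilon_{p'+1}$, we have $n^{\varepsilon_{p'}/2}\le A^{10r(r+1)}$. So this replacement costs only a constant factor in $\Lambda_0$.

Define
$$g=(\sigma_p\sqrt n)^{\varepsilon_p},\qquad\ell_0=1,\quad\ell_t=g\ell_{t-1}^r,\qquad\alpha_t=\ell_t/\sigma_t,\qquad d_t=\ell_t\sigma_t .$$
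The numbers $\alpha_t$ and $d_t$ will be lower and upper scales for $|M|$. We have $A^{10r}\le g\le A^rn^{\varepsilon_p/2}$ and $\ell_t/\ell_{t-1}=g^{r^{t-1}}\ge\sigma_t^{10}$. Consequently, for $1\le t\le p$,
$$g\alpha_{t-1}^r=c_t\alpha_t,\qquad gd_{t-1}^r=d_t/c_t,\qquad\sigma_t^8d_{t-1}\le\alpha_t\le\alpha_p=\sqrt n .\tag{D.1}$$
In particular, $1/\alpha_{t-1}\le d_{t-1}\le\delta_t\sqrt n$.

The angles are
$$\beta_t=\frac\pi4,\qquad\gamma_t=\frac g{\kappa t^4}\quad(t<p),\qquad\gamma_p=\frac{yg}{\kappa p^4},$$
where $y\in[1,2]$ is chosen at the end. For large $\Lambda_0$, we have $\gamma_t\le\delta/t^4$ for all $t$.

Each $C_W(z)$ is $\mathcal N(0,n)$, so a union bound gives $\|C_W\|\le2n$ with probability $1-o(1)$. Fix such a $W$, and take norms in $L^2(u;\mathbb C^{2^n})$. The function $v\mapsto e^{ivB}C_We^{-ivB}$ is a trigonometric polynomial of degree at most $2q$. Bernstein's inequality gives $\|[B,C_W]\|\le4qn$, and hence
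$$\|[\bar X,e^{-i\gamma_tC_W}]\|\lesssim\delta/t^4 .\tag{D.2}$$

### D.2 Reduction to two lemmas

Let $\rho_t=1-\frac14\sum_{j\le t}j^{-2}$, which exceeds $0.58$. Define the orthogonal projections $E_t=\Pi_{d_{t-1}}\mathbf 1_{\bar X\ge\rho_t}$. For $t<p$, let
$$S_t=e^{-i\gamma_{t+1}C_W}e^{-i\pi B/4}V_{\gamma_t},$$
so that $\phi_{t+1}=S_t\phi_t$. Put
$$v_1=E_1\phi_1,\qquad v_{t+1}=E_{t+1}S_tv_t,\qquad\mu_t=\|\mathbf 1_{|M|<\alpha_{t-1}}v_t\| .$$

**Lemma D.1.** *We have $\|v_1-\phi_1\|\lesssim\delta$, and $\|v_{t+1}-S_tv_t\|\lesssim\delta_t$ for $t<p$.*

**Lemma D.2.** *For $t<p$, we have $\mu_{t+1}\le\mu_t+O(\delta_t)$.*

Let $\theta_t$ be the angle function of Lemma A.2 for $\gamma_t$. Write $\tilde M_t=V_{\gamma_t}^\dagger PV_{\gamma_t}$ and $m_t=d_{t-1}/\delta_t$. By (A.2) and (D.1),
$$\|\mathbf 1_{|M|>m_t}v_t\|\lesssim\delta_t,\qquad gm_t^r=\delta_t^3d_t .\tag{D.3}$$
Let $\chi_t$ be the even piecewise-linear cutoff that equals one for $\alpha_{t-1}\le|m|\le m_t$ and vanishes outside $\alpha_{t-1}/2<|m|<2m_t$. Then
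$$\operatorname{Lip}(\chi_t)\le2/\alpha_{t-1}\le2\delta_t\sqrt n,\qquad\|(1-\chi_t(M))v_t\|\le\mu_t+O(\delta_t).\tag{D.4}$$

We now deduce the theorem. Since $\alpha_0=\delta$, the central limit theorem and Lemma D.1 give $\mu_1\lesssim\sqrt\delta$ for large $n$. The two lemmas then imply
$$\|\phi_p-\chi_p(M)v_p\|\lesssim\sqrt\delta,\qquad\|\mathbf 1_{|M|<\alpha_{p-1}}\phi_p\|\lesssim\sqrt\delta .\tag{D.5}$$

By (D.1), $\sigma_p^8\le\sqrt n$, so $gm_p^r\le d_p=\sigma_p^2\sqrt n\le n^{5/8}$. Thus $\chi_p\sin\theta_p$ and $\chi_p\cos\theta_p$ have Lipschitz constants $O(n^{1/8}+\delta\sqrt n)$, which is $O(\delta\sqrt n)$ for large $n$. Equations (A.2)–(A.4) give
$$n^{-1/2}\tilde M_p\chi_p(M)v_p=\bar X\,(\chi_p\sin\theta_p)(M)v_p+O(\delta).$$
By (A.3) and Lemma A.3, the component of $(\chi_p\sin\theta_p)(M)v_p$ in $\{\bar X\le1/2\}$ has norm $O(\delta)$. Using (A.1), (D.5) and $\|\tilde M_p\|\le\sqrt n$, we obtain
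$$\|\mathcal R\psi_p\|=n^{-1/2}\|\tilde M_p\phi_p\|\ge\tfrac12\|\sin\theta_p(M)\phi_p\|-O(\sqrt\delta).$$

The distribution of $M$ in $\phi_p$ equals its distribution in $\psi_{p-1}$, so it does not depend on $y$. For $|m|\ge\alpha_{p-1}$, (D.1) gives $|\theta_p(m)|/y\ge2qc_p/p^4\ge2$. Also $\int_1^2\sin^2(yx)\,dy\ge1/4$ whenever $|x|\ge2$. Together with (D.5), this yields
$$\int_1^2\|\mathcal R\psi_p\|^2\,dy\ge\frac1{16}-O(\sqrt\delta).$$
Now average over $W$. For small $\delta$ and large $n$, some deterministic $y\in[1,2]$ gives $\mathbb E\langle\mathcal R^2\rangle_{\gamma,\beta}\ge1/20$. ∎

### D.3 Proof of Lemma D.1

The vector $\phi_1$ does not depend on $u$, and $\bar X|s\rangle=|s\rangle$. So the first claim follows from (D.2) and Lemma A.3.

Let $t<p$, so that $d_t\le\sqrt n$. By (A.2) and (D.1), $\|(1-\Pi_{d_t})S_tv_t\|\lesssim1/c_t\le\delta_t$.

Define $S_t'$ from $S_t$ by clipping $M$ to $[-m_t,m_t]$ inside $V_{\gamma_t}$. By (D.3), $\|(S_t-S_t')v_t\|\lesssim\delta_t$, and the clipped phase has Lipschitz constant $O(\delta_t^3\sqrt n)$. Then (A.3) and (D.2) give $\|[\bar X,S_t']\|\lesssim\delta/t^4$. Since $\rho_t-\rho_{t+1}\gtrsim t^{-2}$, Lemma A.3 yields
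$$\|\mathbf 1_{\bar X<\rho_{t+1}}S_tv_t\|\lesssim\delta_t .$$
The two projections defining $E_{t+1}$ commute, so these bounds prove the lemma. ∎

### D.4 Proof of Lemma D.2

By (D.3), $|\theta_t|\lesssim\delta_t^3$ on the support of $\chi_t$. On that support, (D.1) therefore gives
$$\sqrt n\,|\sin\theta_t|\gtrsim gt^{-4}\alpha_{t-1}^r\ge\alpha_t/\delta_t .$$
Let $h=\chi_t/(\sqrt n\sin\theta_t)$, extended by zero. Since $\theta_t'(m)/\theta_t(m)=r/m$,
$$\sup|h|\lesssim\frac{\delta_t}{\alpha_t},\qquad\operatorname{Lip}(h\cos\theta_t)\lesssim\frac{\delta_t}{\alpha_t\alpha_{t-1}}\le\delta_t .$$

Let $v$ be the vector in the range of $E_t$ with $\bar Xv=v_t$. Then $\|v\|\le2$. By (A.4) and (D.3),
$$\tilde M_th(M)v=\bar X\chi_t(M)v+P\,(h\cos\theta_t)(M)v+O(\delta_t).$$
By (A.3) and (D.4), the first term on the right is $\chi_t(M)v_t+O(\delta_t)$. By (A.2) and (A.3), the second has norm $O(\delta_td_{t-1}/\alpha_t+\delta_t)=O(\delta_t)$. Therefore
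$$\|\mathbf 1_{|\tilde M_t|<\alpha_t}\,\chi_t(M)v_t\|\le\alpha_t\|h(M)v\|+O(\delta_t)\lesssim\delta_t .$$
Finally, $S_t^\dagger MS_t=\tilde M_t$ by (A.1). Lemma D.1 and (D.4) now give
$$\mu_{t+1}\le\|\mathbf 1_{|\tilde M_t|<\alpha_t}v_t\|+O(\delta_t)\le\mu_t+O(\delta_t).$$
This proves the lemma. ∎
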